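# A short proof of the spectral bound for the AGKS preconditioner for the high-contrast biharmonic plate equation

Claude

*Autonomous unpublished manuscript*

**SUMMARY.** We consider a clamped plate whose bending modulus is $m$ on an interior island and $1$ elsewhere, discretized by HCT or Morley elements on a fixed mesh that resolves the island. Aksoylu and Yeter showed that, for large $m$, the AGKS preconditioner with exact block solves confines the spectrum to $[1-cm^{-1/2},1+cm^{-1/2}]$, with $c$ independent of $m$. We prove this theorem by one block multiplication and one estimate of a Rayleigh quotient. The proof uses no asymptotic expansion, matrix square root, or eigenvector perturbation theory. It applies to every $m>0$ and produces the best constant $c$. As in the original theorem, $c$ may depend on the mesh.

**KEY WORDS:** plate equation, high contrast, block preconditioner, Neumann matrix, strengthened Cauchy–Schwarz inequality.

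## 1. INTRODUCTION

We revisit the robustness of the preconditioner $B_{AGKS}$ with respect to the contrast $m$ in the coefficient of the biharmonic plate equation. Aksoylu, Graham, Klie, and Scheichl [1] introduced this preconditioner for finite element discretizations of the diffusion equation. Aksoylu and Yeter adapted it to finite volumes [2] and to plates [3]. The main theorem of [3] concerns the HCT or Morley stiffness matrix $K(m)$ on a fixed mesh, with the diagonal blocks of the preconditioner inverted exactly. It states that, for sufficiently large $m$,

$$
\sigma\big(B_{AGKS}(m)K(m)\big)\subset[1-cm^{-1/2},\,1+cm^{-1/2}], \tag{1.1}
$$

where $c$ does not depend on $m$.

The proof in [3] follows the singular perturbation analysis of [1], on which [2] also relies. It has three stages. First, the Neumann matrix of the island is diagonalized in order to expand the inverse of the island block $K_{HH}(m)$ [3, Lemma 4.1]. Second, the eigenvalues and eigenvectors of $K_{HH}(m)$ are followed as $m\to\infty$ in order to expand $K_{HH}(m)^{-1/2}$ [3, Lemma 5.1]. Third, this expansion is inserted into a symmetric factorization of the preconditioned matrix. We are not aware of a proof of (1.1) by another route.

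We show that the first two stages are unnecessary. After a change of basis, $K(m)$ differs from the inverse of the preconditioner only by an off-diagonal block $F$. This block does not depend on $m$, and its range is orthogonal to the kernel of the Neumann matrix. The coupling it creates is therefore controlled by the Neumann energy. That energy carries the weight $m$, and the inequality $2ab\le m^{-1/2}(ma^2+b^2)$ gives (1.1).

The change of basis and the cancellation on the kernel already occur, combined with square-root scalings, in the third stage of [3]. What we add is the observation that this cancellation alone yields a strengthened Cauchy–Schwarz inequality with constant $cm^{-1/2}$. The use of such inequalities to bound spectra is classical; see Axelsson [4, Chapter 9] and Eijkhout and Vassilevski [5]. Lee, Wu, Xu, and Zikatanov [6] emphasized that a robust splitting for a nearly singular system has to respect the kernel of its dominant part. For second order problems, Liang, Ma, Wu, and Xu [7] recently studied a different preconditioner whose coarse space contains the Neumann kernel. For resolved coefficients on a fixed mesh, its condition number also tends to one with growing contrast. Our proof does not invoke any result from these works.

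The article is arranged as follows. In §2, we describe the plate problem. In §3, we verify the standard structure of its stiffness matrix. The proof of (1.1) consists of the block identity in §4 and the estimate in §5. In §6, we indicate which other problems it covers.

## 2. THE PLATE PROBLEM AND ITS BILINEAR FORM

Let $\Omega\subset\mathbb R^2$ be a bounded connected polygonal domain with a fixed conforming triangulation. The island $\Omega_H$ is a nonempty connected open set, equal to the interior of a union of triangles, with $\overline\Omega_H\subset\Omega$. Put $\Omega_L:=\Omega\setminus\overline\Omega_H$. The clamped plate problem is

$$
\nabla^2(\alpha\nabla^2u)=f\ \text{ in }\Omega,\qquad u=\partial_nu=0\ \text{ on }\partial\Omega,
$$

where $\alpha=m>0$ in $\Omega_H$ and $\alpha=1$ in $\Omega_L$.

As in [3], the discretization is based on the plate energy with Poisson ratio $0<\nu<1/2$. On a triangle $T$, let

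$$
a_T(u,v):=\int_T\Big[\nu\,\nabla^2u\,\nabla^2v+(1-\nu)\sum_{i,j=1}^2\partial_{ij}u\,\partial_{ij}v\Big]dx .
$$

Let $a_H$ and $a_L$ be the sums of $a_T$ over the triangles of $\Omega_H$ and $\Omega_L$, respectively. The bilinear form of the problem is $a:=m\,a_H+a_L$. Each $a_T$ is positive semidefinite, and $a_T(v,v)=0$ exactly when $v$ is a polynomial of degree at most one on $T$. We call such polynomials *linear*.

## 3. DISCRETIZATIONS AND THE NEUMANN MATRIX

We use Hsieh–Clough–Tocher (HCT) or Morley elements. For both, the degrees of freedom (DOF) include the values at the vertices and the normal derivatives at the edge midpoints. The HCT element also uses the gradients at the vertices. On each triangle, the local space lies in $H^2(T)$, contains the linear polynomials, and is parametrized by the DOF of that triangle. The DOF on $\partial\Omega$ are set to zero.

Give the index $H$ to the DOF in $\overline\Omega_H$ and the index $L$ to the rest. Basis functions with index $L$ vanish on $\Omega_H$, so $a_H$ contributes only to the $HH$ block. Hence the stiffness matrix is

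$$
K(m)=\begin{bmatrix}K_{HH}(m)&K_{HL}\\ K_{LH}&K_{LL}\end{bmatrix},\qquad K_{HH}(m)=m\,\mathcal N_{HH}+R. \tag{3.1}
$$

Here the *Neumann matrix* $\mathcal N_{HH}$ and the matrix $R$ represent $a_H$ and $a_L$ on the basis functions with index $H$. Both are symmetric positive semidefinite, and $m$ enters (3.1) only where it is shown.

Let $e_H$ be the matrix whose three columns list the $H$-DOF of the polynomials $1,x,y$. The following standard facts belong to the setting of [3]. We prove them for completeness.

**Lemma 3.1.** *The matrix $K(m)$ is symmetric positive definite (SPD) for every $m>0$, and the columns of $e_H$ form a basis of $\ker\mathcal N_{HH}$.*

**Proof.** Suppose that a finite element function $v$ is linear on each of two triangles with a common edge. The two polynomials agree at the endpoints of the edge and have the same normal derivative at its midpoint, so they coincide. Any two triangles of $\Omega_H$ are joined within $\Omega_H$ by a chain of triangles with common edges, and the same holds in $\Omega$.

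Thus $a_H(v,v)=0$ exactly when $v$ is a single linear polynomial on $\Omega_H$. This identifies the kernel. The columns of $e_H$ are independent because they include the values at three noncollinear vertices. Likewise, $a(v,v)=0$ forces $v$ to be a single linear polynomial on $\Omega$. Its DOF on a boundary edge vanish, so $v=0$. ∎

## 4. MAIN ALGEBRAIC IDENTITY

Since $\mathcal N_{HH}e_H=0$, the product $K_{HH}(m)e_H=Re_H$ does not depend on $m$. Therefore, neither does the SPD matrix $\eta:=e_H^tK_{HH}(m)e_H$, nor do

$$
G:=e_H\eta^{-1}e_H^t,\qquad S_\infty:=K_{LL}-K_{LH}GK_{HL},\qquad U:=\begin{bmatrix}I&-GK_{HL}\\0&I\end{bmatrix}. \tag{4.1}
$$

These matrices are unaffected by a normalization of $e_H$.

**Lemma 4.1.** *Let $F:=(I-K_{HH}(m)G)K_{HL}$. Then $F$ is independent of $m$, $e_H^tF=0$, and*

$$
U^tK(m)\,U=\begin{bmatrix}K_{HH}(m)&F\\F^t&S_\infty\end{bmatrix}. \tag{4.2}
$$

*In particular, $S_\infty$ is SPD.*

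**Proof.** The matrix $K_{HH}G=RG$ is independent of $m$, and hence so is $F$. By the definition of $\eta$, we have $e_H^tK_{HH}G=e_H^t$. Thus $e_H^tF=0$, and consequently $GF=0$. Now

$$
U^t(KU)=\begin{bmatrix}I&0\\-K_{LH}G&I\end{bmatrix}\begin{bmatrix}K_{HH}&F\\K_{LH}&S_\infty\end{bmatrix}=\begin{bmatrix}K_{HH}&F\\F^t&S_\infty\end{bmatrix}.
$$

This matrix is congruent to $K$, so it is SPD, and so are its diagonal blocks. ∎

**Remark 4.1.** The matrices $G$ and $S_\infty$ are those of [3, §§5, 7], where $G$ is written $K_{HH}^{\infty^\dagger}$. They arise there as the limits of $K_{HH}(m)^{-1}$ and of the Schur complement $K_{LL}-K_{LH}K_{HH}(m)^{-1}K_{HL}$. We will not use this fact, but it is quickly checked. Since $e_H^t(I-RG)=0$, we can write $I-RG=\mathcal N_{HH}Y$ with $Y$ independent of $m$. Then

$$
K_{HH}(m)^{-1}-G=K_{HH}(m)^{-1}\mathcal N_{HH}Y=m^{-1}\big(I-K_{HH}(m)^{-1}R\big)Y=\mathcal O(m^{-1}),
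$$

because $\|K_{HH}(m)^{-1}\|_2\le\|K_{HH}(1)^{-1}\|_2$ for $m\ge1$. The limit of the Schur complement follows by substitution.

## 5. THE PRECONDITIONER AND ITS SPECTRUM

In the notation (4.1), the preconditioner of [3, (5.3)] is

$$
B_{AGKS}(m):=U\,D(m)^{-1}U^t,\qquad D(m):=\begin{bmatrix}K_{HH}(m)&0\\0&S_\infty\end{bmatrix}.
$$

As usual, $\kappa$ denotes the ratio of the largest eigenvalue to the smallest.

**Theorem 5.1.** *For the HCT or Morley discretization of §§2–3, there is a constant $c$, independent of $m$, such that for every $m>0$,*

$$
\sigma\big(B_{AGKS}(m)K(m)\big)\subset[1-cm^{-1/2},\,1+cm^{-1/2}].
$$

*Consequently, for $m>c^2$,*

$$
\kappa\big(B_{AGKS}(m)K(m)\big)\le\frac{1+cm^{-1/2}}{1-cm^{-1/2}}=1+\mathcal O(m^{-1/2})\qquad(m\to\infty).
$$

**Proof.** Write $|p|_{\mathcal N}:=(p^t\mathcal N_{HH}\,p)^{1/2}$ and $\|q\|_S:=(q^tS_\infty q)^{1/2}$, and let

$$
c:=\max\big\{p^tFq:\ e_H^tp=0,\ |p|_{\mathcal N}\le1,\ \|q\|_S\le1\big\}. \tag{5.1}
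$$

The maximum exists because $|\cdot|_{\mathcal N}$ is a norm on the orthogonal complement of $\ker\mathcal N_{HH}$. Nothing in (5.1) depends on $m$. Since $e_H^tF=0$, adding a kernel vector to $p$ changes neither $p^tFq$ nor $|p|_{\mathcal N}$. Hence $|p^tFq|\le c\,|p|_{\mathcal N}\|q\|_S$ for *all* $p$ and $q$. As $R$ is positive semidefinite, every $z=(p,q)$ satisfies

$$
2|p^tFq|\le c\,m^{-1/2}\big(m|p|_{\mathcal N}^2+\|q\|_S^2\big)\le c\,m^{-1/2}\,z^tDz. \tag{5.2}
$$

The matrix $B_{AGKS}K=UD^{-1}U^tK$ is similar to $D^{-1}(U^tKU)$, where $D$ and $U^tKU$ are SPD. Each of its eigenvalues is therefore a value of the Rayleigh quotient, which by (4.2) equals

$$
\frac{z^tU^tKUz}{z^tDz}=1+\frac{2\,p^tFq}{z^tDz},\qquad z\ne0. \tag{5.3}
$$

By (5.2), this value lies within $cm^{-1/2}$ of $1$. ∎

**Remark 5.1.** The constant (5.1) is the best possible. If $c=0$, then $F=0$ and $B_{AGKS}=K^{-1}$. If $c>0$, take a maximizer $(p,q)$ in (5.1), so that $|p|_{\mathcal N}=\|q\|_S=1$. At $z=(\pm m^{-1/2}p,\,q)$, the quotient (5.3) equals

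$$
1\pm\frac{2c\,m^{-1/2}}{2+m^{-1}p^tRp}.
$$

Together with Theorem 5.1, this shows that the extreme eigenvalues are $1\pm cm^{-1/2}+\mathcal O(m^{-3/2})$. In particular, $\kappa=1+2cm^{-1/2}+\mathcal O(m^{-1})$.

**Remark 5.2.** Like [3, Theorem 5.1], our theorem concerns a fixed mesh and exact solves with $K_{HH}(m)$ and $S_\infty$. It makes no assertion about uniformity in the mesh size, or about the multigrid variant tested numerically in [3, §7].

## 6. GENERALIZATION TO OTHER HIGH-CONTRAST PROBLEMS

The plate entered §§4–5 only through (3.1) and Lemma 3.1. Theorem 5.1 therefore holds, with the same proof, for any family of SPD matrices of the form (3.1) in which $\mathcal N_{HH}$ and $R$ are symmetric positive semidefinite and the columns of $e_H$ form a basis of $\ker\mathcal N_{HH}$.

This includes plates with several islands of modulus $m$ whose closures are disjoint, where $e_H$ has three columns for each island. It also includes the linear finite element discretization of the diffusion equation with a resolved two-valued coefficient. For the equations of order $2k$ proposed in [3, §6], the theorem applies whenever the discretization has these properties. The finite volume matrices of [2] are not of the form (3.1), since all of their blocks depend on $m$.

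## REFERENCES

1. B. Aksoylu, I. G. Graham, H. Klie, and R. Scheichl, *Towards a rigorously justified algebraic preconditioner for high-contrast diffusion problems*, Comput. Vis. Sci., 11 (2008), pp. 319–331.
2. B. Aksoylu and Z. Yeter, *Robust multigrid preconditioners for cell-centered finite volume discretization of the high-contrast diffusion equation*, arXiv:0904.1885, 2009.
3. B. Aksoylu and Z. Yeter, *Robust multigrid preconditioners for the high-contrast biharmonic plate equation*, arXiv:0910.0487, 2009.
4. O. Axelsson, *Iterative Solution Methods*, Cambridge University Press, Cambridge, 1994.
5. V. Eijkhout and P. Vassilevski, *The role of the strengthened Cauchy–Buniakowskii–Schwarz inequality in multilevel methods*, SIAM Rev., 33 (1991), pp. 405–419.
6. Y.-J. Lee, J. Wu, J. Xu, and L. Zikatanov, *Robust subspace correction methods for nearly singular systems*, Math. Models Methods Appl. Sci., 17 (2007), pp. 1937–1963.
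7. Q. Liang, C. Ma, Z. Wu, and X. Xu, *A Dirichlet–Neumann preconditioner for finite element discretizations of elliptic problems with highly discontinuous coefficients*, arXiv:2612.22366, 2026.
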